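\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\tr}{\operatorname{tr}}

\title{Partitions of minimal length on cylinders and tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve the honeycomb problem on flat cylinders for all circumferences outside a bounded interval. For cells of unit area, parallel bands are optimal exactly up to circumference $12^{1/4}$. On every sufficiently wide cylinder the optimum is a strained hexagonal lattice, whose length is given by an explicit arithmetic formula. We then consider tori of revolution with radii $R>r$. For every large $n$, the division into $n$ equal areas by meridians is the shortest one if and only if $R/r$ is at least a critical ratio, equal to $n/(2\sqrt3)+O(1/n)$. Nothing is assumed about the connectedness or the topology of the cells.
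\end{abstract}

\maketitle

\section{Introduction}

This article concerns the shortest way to divide a closed surface into $n$ cells $\omega_i$ of equal area. The cells are arbitrary sets of finite perimeter and the cost is the length
\[ L=\tfrac12\big(\Per(\omega_1)+\dots+\Per(\omega_n)\big).\]
By Morgan \cite{morgan}, minimizers exist for any prescribed areas, and their boundaries consist of finitely many smooth curves meeting in threes.

Few minimizers are known exactly. We refer to \cite{BO,CF} for the sphere. On flat tori the case $n=2$ is classical \cite{HHM} and the case $n=3$ is covered by \cite{corneli}. The isoperimetric problem on tori of revolution was studied by Ca\~nete \cite{canete}. For arbitrary $n$, Hales \cite[Theorem 3]{hales} proved that a partition of a flat torus into simply connected cells of unit area satisfies
\[ L\ge hn,\qquad h=12^{1/4}=1.8612\dots\]
This bound is attained only when the regular honeycomb fits the torus, a case for which Caroccia and Maggi \cite{CM} proved a stability estimate. It fails for cells which wrap around the torus, since bands on a thin torus cost less.

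Bogosel and Oudet \cite{BO} computed partitions of the torus of revolution with $R=1$, $r=0.6$, by a method which does not prescribe the topology. For $n=2,3,4$ their sums of perimeters are within $0.01$ of the value $4\pi nr$ given by $n$ meridians, and from $n=5$ on they are smaller. This raises two questions: when are bands optimal, and what replaces them?

We first treat the flat cylinder of circumference $c$, with cells of unit area. Let $\mathcal M=\{1,3,4,7,9,12,\dots\}$ be the set of positive integers of the form $i^2+ij+j^2$, and let
\begin{equation}\label{p}
p(c)=\min\Big\{c,\ \min_{m\in\mathcal M}\Big(\frac{\sqrt3\,c}{2\sqrt m}+\frac{\sqrt m}{c}\Big)\Big\}.
\end{equation}
The first term is the cost of a band. The others correspond to rolled and strained honeycombs, like the patterns seen on the surface of foams in tubes \cite{PRW}. Theorem \ref{flat} shows that $p(c)$ is the least length per cell for all $c\le h$, for all $c$ larger than an absolute constant, and near every circumference which the regular honeycomb fits. It is an exact inequality on flat tori, and we identify the equality cases. We also show that parallel cuts divide an $a\times b$ rectangle optimally when $n\le\sqrt3\,b/a$, and that on every flat torus the minimizers are lattice tilings for infinitely many $n$.

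For tori of revolution, Theorem \ref{curved} shows that meridians give the only minimizers when $n\ge3$ and $R/r\ge n/(2\sqrt3)+2$. For large $n$ they are optimal if and only if
\[ R/r\ge\rho_n,\qquad \rho_n=\frac n{2\sqrt3}+O\Big(\frac1n\Big).\]

The proofs start from the hexagonal inequality of Hales, and we borrow his removal of small regions. Heppes and Morgan \cite{HM} applied this inequality to clusters with an outer boundary, at the price of losing a fixed fraction of that boundary. Such a loss would destroy the sharp threshold. We avoid it by replacing outer edges with roofs made of two segments (Lemma \ref{roof}). For wide cylinders we show that a topological defect costs more than the strain it can release (Lemma \ref{zones}). The length of a strained honeycomb is well known in foam mechanics \cite{princen}, and its calibration is of the type used in \cite{LM}.

\section{The hexagonal inequality for general faces}

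Throughout, $C$ denotes absolute constants. For an oriented, piecewise smooth plane arc $e$, let $|e|$ be its length, $\ell(e)$ the length of its chord and $D(e)=|e|-\ell(e)$. Let $x(e)$ be the signed area enclosed by $e$ followed by the reversed chord. By the isoperimetric inequality, a circular arc is shortest for given $\ell$ and $x$, and $|e|^2\ge2\pi|x(e)|$. If $\tau(e)$ denotes the truncation of $x(e)$ to $[-\frac12,\frac12]$, then
\begin{equation}\label{dido}
h|\tau(e)|\le h\sqrt{|x(e)|/2}\le0.53\,|e|.
\end{equation}

A \emph{marked curve} is a closed plane curve, not necessarily simple, divided into $N\ge2$ piecewise simple arcs by marked points, not necessarily distinct. If it has length $P$ and signed area $a$, its \emph{deficit} is
\[ \Delta=P+h\sum_e\tau(e)+\beta(N-6)-2h\min(1,a),\qquad\beta=0.0505.\]

\begin{thm}[{Hales \cite[Theorem 4]{hales}}]\label{hales}
If $a\ge4\pi/(hN)^2$ then $\Delta\ge0$. Equality holds only for the regular hexagon of area $1$.
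\end{thm}

We need a stable form of this result. Estimates of this kind appear in \cite{CM}.

\begin{lem}\label{stable}
There are $\theta\in(0,1)$ and $\eta>0$ such that every marked curve with $a\ge4\pi\theta/(hN)^2$ satisfies $\Delta\ge0$ and $P\le C(1+\Delta)$. If moreover $\Delta<\eta$, then $N=6$, the marked points are within $C\sqrt\Delta$ of the successive vertices of a positively oriented regular hexagon of area $1$, and $\sum_e(D(e)+x(e)^2)\le C\Delta$.
\end{lem}

\emph{Proof:} By \eqref{dido}, $\Delta\ge0.47P+\beta(N-6)-2h$, which bounds $P$ and $N$. Consider a sequence of curves with $\theta\to1$ and $\limsup\Delta\le0$. Replacing each arc by the circular arc with the same endpoints and the same $x$ does not increase $\Delta$. Up to translations, a subsequence then converges to an equality case of Theorem \ref{hales}. Its corners are marked, because its arcs are circular or straight, and $\Delta=0$ gives $N=6$. It is therefore enough to treat curves with $N=6$, with all $x(e)$ small and with marked points close to the vertices of a regular unit hexagon.

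Let $P^*$ and $a^*$ be the perimeter and area of the hexagon of chords. Write its sides as $\sum_{j=1}^5b_je^{i\pi jk/3}$, $0\le k\le5$, with $b_1>0$, and let $d^2=\sum_{j\ge2}|b_j|^2$. Then $a^*=\frac32\sum_j|b_j|^2\cot(\pi j/6)$, and expanding the lengths of the sides gives
\[ (P^*)^2-4h^2a^*\ge6|b_2|^2+18|b_3-\bar b_5|^2+12|b_4|^2+36|b_5|^2-Cd^3\ge d^2/C.\]
Since $a=a^*+\sum x(e)$, we have
\[ \Delta=(P^*-2h\sqrt{a^*})+\sum D(e)+h|a-1|-h(\sqrt{a^*}-1)^2.\]
A shallow circular arc has $D\sim6x^2/\ell^3$, and $\ell$ is close to $h/3$, so $D(e)\ge20x(e)^2$. Hence
\[ (\sqrt{a^*}-1)^2\le\tfrac13(a^*-1)^2\le\tfrac23(a-1)^2+\tfrac15\sum D(e).\]
It follows that $d^2+\sum D(e)+|a-1|\le C\Delta$, which gives all the assertions. \hfill$\square$

\medskip
We fix $\theta$ so close to $1$ that $\mu=h/\sqrt\theta$ lies in $(h,1.9]$. We fix $\eta$ so small that the geometric errors of order $\sqrt\eta$ met below are negligible. The next lemma handles the edges which face a cell wrapping around the torus.

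\begin{lem}\label{roof}
Every arc $e$ can be replaced by two consecutive arcs $e_1,e_2$, whose union has the same endpoints and the same signed area $x(e)$, in such a way that
\[ k(e):=2|e|-\sum_{j=1,2}\big(|e_j|+h\tau(e_j)\big)\ \ge\ \max\Big\{\ell(e)+\frac{D(e)}{100},\ 0.47|e|\Big\}.\]
\end{lem}

\emph{Proof:} We take the better of two choices. The first is $e_1=e$, with $e_2$ reduced to a point. It gives $k=|e|-h\tau(e)\ge0.47|e|$ and settles the case $x\le0$.

Let $x>0$. Consider the circular arc with the same $\ell$ and $x$. Let $\varrho$ be its radius, $2\psi$ its angle and $D_0\le D$ its excess of length over the chord. If $\psi\ge2\pi/3$, then $D_0=2\varrho(\psi-\sin\psi)\ge2.45\varrho$ and $x\le\pi\varrho^2$. Thus $h\sqrt{x/2}\le0.96D$ and the first choice is again sufficient.

For $\psi<2\pi/3$ we take the two equal sides of the isosceles triangle of area $x$ built on the chord. They have $\tau=0$ and total length $\sqrt{\ell^2+16x^2/\ell^2}$. We compute
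\[ \frac{16x^2/\ell^2}{D_0(\ell+D_0)}=f_1(\psi)f_2(\psi),\qquad
f_1=\frac{\psi-\sin\psi\cos\psi}{\psi-\sin\psi},\quad f_2=\frac{\psi-\sin\psi\cos\psi}{\psi\sin^2\psi}.\]
The function $f_1$ is the mean of $2(1+\cos t)$ on $[0,\psi]$ with weight $1-\cos t$, so it decreases. The function $f_2=2\int_0^1(\sin t\psi/\sin\psi)^2dt$ increases. On the three intervals with endpoints $0,\frac{5\pi}{12},\frac{7\pi}{12},\frac{2\pi}3$, the product is therefore at most $4\cdot0.87$, $3.09\cdot1.22$ and $2.41\cdot1.61$. These numbers are less than $3.9$. Hence $|e_1|+|e_2|\le\ell+1.99D$, and $k\ge\ell+D/100$. \hfill$\square$

\medskip
Now let $T$ be a flat torus whose shortest closed geodesics have length $c$, the \emph{systole}. A \emph{net} $\Gamma$ is a finite trivalent graph embedded in $T$ with piecewise smooth edges; closed edges without vertices are allowed. Its length is $L(\Gamma)$ and its \emph{faces} are the components of its complement. For a face $F$, let $P(F)$ and $N(F)$ be the total length and number of sides of its boundary walks, so that an edge with $F$ on both sides counts twice. We set
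\[ \alpha(F)=\min(1,|F|),\qquad A(\Gamma)=\sum_F\alpha(F).\]
If $\Gamma$ bounds $n$ cells of area at least $1$, connected or not, then $A(\Gamma)\ge n$.

A face is \emph{bounded} if it lifts to a bounded plane domain, and \emph{unbounded} otherwise. An unbounded face of genus zero has at least two non-contractible boundary walks, because their homology classes sum to zero. If a face has genus one, the net lies in a disc and all the other faces are bounded.

A bounded face is \emph{good} if it is a disc, if its neighbours are bounded, and if its boundary, marked at the vertices, satisfies the hypothesis of Lemma \ref{stable} with deficit $\Delta(F)<\eta$. The other bounded faces are \emph{bad}. We denote by $u$ the number of unbounded faces and by $A_b$ the sum of $\alpha$ over the bounded faces. With $c_*=\min(c,2)$, we put
\[ B=\sum_{F\text{ bad}}(1+P(F)),\qquad t(U)=P(U)-2c_*\quad\text{for $U$ unbounded}.\]
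If $B=0$, then either all faces are good or none is bounded, since $T$ is connected.

\begin{prop}\label{budget}
There is an absolute constant $\gamma>0$ with the following property. Let $c\ge1.8$ and let $\Gamma_0$ be a net with $A(\Gamma_0)\ge3$ and $L(\Gamma_0)\le\mu A(\Gamma_0)$. Then there is a net $\Gamma\subset\Gamma_0$ such that
\begin{equation}\label{deleted}
d:=L(\Gamma_0)-L(\Gamma)\ge\mu\big(A(\Gamma_0)-A(\Gamma)\big)
\end{equation}
and whose faces satisfy
\begin{equation}\label{main}
2L(\Gamma)\ge2hA_b+2c_*u+\sum_{F\text{ good}}\Delta(F)+\gamma\Big(B+\sum_Ut(U)\Big).
\end{equation}
Here $t(U)\ge0$. If a face $U$ has genus one, then $P(U)\ge10$ and $A_b>8$.
\end{prop}

\emph{Proof:} We delete edges one at a time by two rules, the first having priority. After each deletion we remove pendant edges and forget the vertices of degree two.
\begin{enumerate}
\item An edge which is a contractible closed curve is deleted. Its length is at least $2\sqrt\pi\,\alpha(F)\ge\mu\alpha(F)$, where $F$ is the face on its inner side.
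\item If a bounded face has $|F|<4\pi/(\mu N(F))^2$, we delete the longest edge separating it from another face. Here $N(F)\ge2$, so $|F|<1<|T|/2$. By the isoperimetric inequality on $T$ \cite{HHM}, the perimeter of the set $F$ is at least $\min(2c,2\sqrt{\pi|F|})=2\sqrt{\pi|F|}$. So the deleted edge has length at least $\mu|F|$.
\end{enumerate}
Each deletion merges $F$ with another face and lowers $A$ by at most $\alpha(F)$. The process therefore stops, gives \eqref{deleted} and preserves the inequality $L\le\mu A$. The genera of merged faces add, so no face of genus one is created.

Suppose that there is a face $U$ of genus one. The plane isoperimetric inequality gives $P(U)\ge2\sqrt{\pi A_b}$ and $L\ge\sqrt\pi(A_b+\sqrt{A_b})$. The last quantity exceeds $1.9(A_b+1)$ when $2\le A_b\le8$, so these values never occur. Initially $A_b\ge2$, and each step lowers $A_b$ by at most $1$. Thus $A_b>8$ and $P(U)\ge10$ at the end.

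We turn to \eqref{main}. Call an edge \emph{mixed} if it separates a bounded face from an unbounded one. For each bounded face $F$, lift its oriented boundary walks to the plane, translate them so that they share a vertex, and concatenate them. Then modify each mixed edge by Lemma \ref{roof}. We obtain a marked curve of signed area $|F|$ with $N'(F)\ge N(F)$ arcs, to which Lemma \ref{stable} applies. Let $\Delta(F)$ be its deficit.

Put $k(e)=|e|$ for the edges with unbounded faces on both sides. The terms $\tau(e)$ cancel on the edges with bounded faces on both sides, so
\[ 2L(\Gamma)=2hA_b+\sum_{F\text{ bounded}}\Delta(F)+\beta\sum_{F\text{ bounded}}(6-N'(F))+\sum_U\sum_{e\subset\partial U}k(e).\]
Every new marked point corresponds to a side of an unbounded face. Hence $\sum N'(F)$ is at most the number of sides of all the faces, which equals $6\sum\chi(F)$ by Euler's formula. Only discs have $\chi>0$. The third term is thus at least $6\beta q$, where $q$ counts the bounded faces which are not discs.

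If $U$ has genus zero, the chords of its lifted sides have total length at least $2c$. If it has genus one, then $0.47P(U)\ge4+0.07P(U)$. In both cases Lemma \ref{roof} gives
\[ \sum_{e\subset\partial U}k(e)\ge2c_*+\frac{t(U)}{100},\qquad\sum_{e\subset\partial U}D(e)\le2t(U).\]

It remains to estimate $B$. For a bounded face, $P(F)\le C(1+\Delta(F))+\sum D(e)$, the sum being over its mixed edges. A bad disc with $\Delta(F)<\eta$ has a mixed edge $e$. By Lemma \ref{stable}, the arcs replacing $e$ are close to two consecutive sides of a regular unit hexagon. So $x(e)$ is close to $1/6$ and $D(e)\ge1/C$. Therefore
\[ B\le C\Big(\sum_{F\text{ bad}}\Delta(F)+q+\sum_Ut(U)\Big),\]
and \eqref{main} follows. \hfill$\square$

\section{Optimal partitions in the flat case}

Let $\mathcal H$ be a regular honeycomb with tiles of area $1$, centred at the points of a lattice $\Lambda$. We rotate it freely. The tiles have inradius $1/h$, and the nonzero vectors of $\Lambda$ have squared lengths $2m/\sqrt3$ with $m\in\mathcal M$. The term $m=3$ in \eqref{p} is $c/2+\sqrt3/c$, which is less than $c$ exactly when $c>h$. Thus $p(c)=c$ for $c\le h$, and
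\begin{equation}\label{p2}
p(c)=\min_{v\in\Lambda\setminus0}\ \frac h2\Big(\frac c{|v|}+\frac{|v|}c\Big)\ge h\qquad\text{for }c\ge h.
\end{equation}

We first describe the strained honeycombs. The vertices of $\mathcal H$ form two cosets of $\Lambda$, joined by the vectors $\frac h3t_j$, where $t_1,t_2,t_3$ are unit vectors with zero sum. Let $S$ be a symmetric matrix close to the identity. Since $\sum t_j^\perp\cdot St_j=0$, there is a vector $z$ such that each $St_j+z$ is parallel to $t_j$. Apply $S$ to the vertices and translate the second coset by $\frac h3z$. This gives a tiling $\mathcal H_S$ with period lattice $S\Lambda$ and length $\frac h2\tr S$ per cell.

For a good face $F$, let $F^*$ be the convex hexagon with the same vertices. Both have diameter less than $2$ and area more than $1/2$. Where all nearby faces are good, the hexagons $F^*$ form an edge-to-edge tiling with three at each vertex. Indeed, $1_F-1_{F^*}$ is the sum of the winding numbers of the thin loops formed by the edges and their chords, and these cancel in pairs.

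We map $F^*$ onto a tile of $\mathcal H$, preserving orientation, by a map which is affine on the six triangles joining the sides to the mean of the vertices. This map continues uniquely across edges, and on a simply connected region it defines a \emph{developing map} $g=(g_1,g_2)$. On $F^*$ the gradient $\nabla g$ is within $C\sqrt{\Delta(F)}$ of a single rotation. The rotations of adjacent hexagons differ by at most $C(\sqrt{\Delta(F)}+\sqrt{\Delta(F')})$.

Let $a$ be the centre of the tile $g(F^*)$. The mean of $g-a$ on each side of $F^*$ has norm $1/h$, so the divergence theorem gives
\begin{equation}\label{calib}
P(F)\ge h\int_{F^*}\operatorname{div}g.
\end{equation}
Equality means that the edges of $F$ are straight and have the same outer normals as those of the tile.

\begin{lem}\label{perfect}
Suppose that a net on $T$ has $n'$ faces, all good. After a rotation of $\mathcal H$, there is a positive symmetric matrix $G$ which maps the periods of $T$ into $\Lambda$ and satisfies
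\[ \det G=n'/|T|,\qquad L\ge\tfrac h2|T|\tr G.\]
If equality holds and the faces have equal areas, they are translates of one hexagon.
\end{lem}

\emph{Proof:} The developing map is defined on the whole plane and is a uniformly bi-Lipschitz local homeomorphism. It is thus a covering, hence a homeomorphism. It conjugates the nonzero periods of $T$ to direct symmetries of $\mathcal H$ without fixed points, which are translations. So $g(z)-Gz$ is periodic for some matrix $G$ with $\det G=n'/|T|$. We rotate $\mathcal H$ to make $G$ positive symmetric and sum \eqref{calib}.

In case of equality, let $F_a$ be the lifted face sent to the tile centred at $a$. Its outer normal towards a neighbour $F_b$ has the direction of $b-a$. The field equal to $a$ on $F_a$ is then the gradient of a convex function $\max_a(a\cdot z-w_a)$. For every period $y$ of $T$, the quantity $w_{a+Gy}-w_a-a\cdot y$ is independent of $a$.

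We conclude by the usual uniqueness argument for power diagrams. Fix $b\in\Lambda$. The weights $w'_a=w_{a+b}-a\cdot G^{-1}b$ define the cells $F'_a=F_{a+b}-G^{-1}b$, and $w'-w$ is periodic. At a maximum point $a$ of $w'-w$ we have $F_a'\subset F_a$. The areas are equal, so $F'_a=F_a$ and the neighbours of $a$ are maximum points too. Hence $F_a'=F_a$ for all $a$. \hfill$\square$

\medskip
We now compare the cost of the bad faces with the strain which they release.

\begin{lem}\label{zones}
Let $T$ have systole $c\ge h$ and put $\sigma=\sqrt{p(c)-h}$. Assume that $\sigma\le\kappa c^{-4/3}$ with $\kappa$ small enough. Then every net with $B>0$ satisfies
\[ \sum_{F\text{ good}}\big(\Delta(F)-2\sigma^2\alpha(F)\big)\ge-C\kappa B.\]
\end{lem}

\emph{Proof:} We may assume that $\sigma>0$. Note that $c\sigma$, $c\sigma^2$ and $c^2\sigma^{3/2}$ are at most $\kappa$. Choose coordinates $(X,Y)$ in which $(c,0)$ is a period. We call $Y$ the height; its level sets are circles of length $c$.

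Let $Z$ be the set of heights within distance $3$ of the heights of the bad faces. At most $CcB$ hexagons $F^*$ lie over $Z$, and they contribute at least $-C\kappa B$. The complement of $Z$ consists of at most $B$ intervals, separated by gaps of length at least $6$. Over and near such an interval $I$, the faces are either all unbounded or all good. It is enough to show, in the second case, that the hexagons meeting the cylinder $\{Y\in I\}$ contribute at least $-C\kappa$.

\emph{Step 1: choice of two circles.} Call a height in $I$ \emph{quiet} if the deficits of the hexagons meeting its circle sum to at most $8c\sigma^2$. If there are such heights, choose quiet $Y_1\le Y_2$ with no quiet height outside $[Y_1-1,Y_2+1]$. The \emph{core} consists of the hexagons which meet $\Omega=\{Y_1\le Y\le Y_2\}$. Let $J$ be the set of heights in $I$ at distance more than $2$ from $[Y_1,Y_2]$. If there is no quiet height, the core is empty and $J=I$.

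There are at most $2c(|J|+C)$ hexagons outside the core. Integration over $J$ shows that their deficits sum to at least $4c\sigma^2|J|$. They contribute at least $-Cc\sigma^2$, so only the core remains to be estimated.

\emph{Step 2: the lattice vector.} A quiet circle meets at most $Cc$ hexagons, so $\sum\sqrt{\Delta}\le Cc\sigma\le C\kappa$ along it. Develop the universal cover of $\Omega$. Along one turn of a quiet circle, $\nabla g$ varies by at most $C\kappa$. The symmetry of $\mathcal H$ associated with the period $(c,0)$ rotates by a multiple of $\pi/3$, so it is a translation by some $v\in\Lambda$, and $|v|/c=1+O(\kappa)$. Rotate $\mathcal H$ so that $v=(|v|,0)$, and set
\[ \lambda=c/|v|,\qquad\delta=|\lambda-1|,\qquad\xi=X-\lambda g_1,\qquad\zeta=g_2-Y/\lambda.\]
The functions $\xi,\zeta$ are single-valued on $\Omega$, and on every hexagon of the core
\[ \big(\operatorname{div}g-\lambda\det\nabla g-\lambda^{-1}\big)\,dX\wedge dY=d\xi\wedge d\zeta.\]
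We have $\int_{F^*}\det\nabla g=1$ and $|F^*|=|F|-\sum x(e)$. So \eqref{calib} gives
\begin{equation}\label{cell}
\Delta(F)\ge\frac{h\delta^2}\lambda\alpha(F)+h(1-\lambda^{-1})\sum_{e\subset\partial F}x(e)+h\int_{F^*}d\xi\wedge d\zeta.
\end{equation}

\emph{Step 3: the boundary terms.} We sum \eqref{cell} over the core. The terms $x(e)$ cancel except on hexagons meeting the two quiet circles, where their sum is $O(c\sigma)$.

On either circle regard $g'=\partial_Xg$ as a complex number. Then $\int\big||g'|-1\big|\le Cc\sigma$ and $\int g'=c/\lambda$. Hence $\int(|g'|-\operatorname{Re}g')\le Cc(\sigma+\delta)$, which implies
\[ \int|\operatorname{Re}g'-1|+\int|g'-1|^2\le Cc(\sigma+\delta).\]
It follows that
\[ \Big|\oint\xi\,d\zeta\Big|\le\oint|d\xi|\oint|d\zeta|=\int|1-\lambda\operatorname{Re}g'|\int|\operatorname{Im}g'|\le Cc^2(\sigma+\delta)^{3/2}.\]
By Stokes' theorem this bounds $\int_\Omega d\xi\wedge d\zeta$.

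On the parts of hexagons outside $\Omega$ we use $|d\xi\wedge d\zeta|\le C(|\nabla g-\mathrm{Id}|+\delta)^2$. Each such hexagon meets one of the two circles. Its gradient can be compared with $g'$ on an adjacent unit arc of that circle, through a bounded number of hexagons meeting the arc. These parts therefore contribute at most $C(\int|g'-1|^2+c\sigma^2+c\delta^2)\le Cc(\sigma+\delta)$. With $M=\sum_{\rm core}\alpha$ we obtain
\[ \sum_{\rm core}\Delta\ge\frac{h\delta^2}\lambda M-E,\qquad E=C\big(c(\sigma+\delta)+c^2(\sigma+\delta)^{3/2}\big).\]

\emph{Step 4: conclusion.} By \eqref{p2}, $h\delta^2/\lambda\ge2\sigma^2$. If $\delta\le2\sigma$, then $E\le C\kappa$ and we are done. If $\delta>2\sigma$, then $h\delta^2/\lambda\ge2\sigma^2+\delta^2$ and we are done unless $\delta^2M\le E$. In that last case $\sigma^2M\le C(c\sigma+c^2\sigma^{3/2})\le C\kappa$, and the inequality $\Delta\ge0$ suffices. \hfill$\square$

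\begin{thm}\label{flat}
There is $\kappa_0>0$ with the following property. Suppose that $c\le12^{1/4}$, or that
\begin{equation}\label{near}
\big|\tfrac{\sqrt3}2c^2-m\big|\le\kappa_0m^{1/3}\quad\text{for some }m\in\mathcal M.
\end{equation}
Condition \eqref{near} holds for all sufficiently large $c$. Then every partition of a flat torus of systole $c$ into $n\ge3$ cells of area at least $1$ satisfies
\[ L\ge n\,p(c).\]
In case of equality, either $c\le12^{1/4}$ and the cells are bands between shortest closed geodesics, or $c\ge12^{1/4}$ and the cells are translates of one hexagon of area $1$. For each such $c$, equality is attained with unit cells on arbitrarily long tori.
\end{thm}

\emph{Proof:} The assertion on large $c$ follows from the argument of Bambah and Chowla \cite{BC}. Given $y\ge1$, let $i=\lfloor\sqrt y\rfloor$ and $j=\lfloor\sqrt{(y-i^2)/3}\rfloor$. The integer $i^2+3j^2=(i-j)^2+(i-j)(2j)+(2j)^2$ belongs to $\mathcal M$ and is within $Cy^{1/4}$ of $y$.

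If $c<h$ we dilate the torus to systole $h$, which makes all the areas larger than $1$. So we may assume that $c\ge h$. For $\kappa_0$ small, \eqref{near} and \eqref{p2} give the hypothesis of Lemma \ref{zones}, with $\kappa$ as small as we wish. They also give $p:=p(c)<\mu$, and hence $p\le c_*$.

Let $\Gamma_0$ be the boundary of a minimizer with the given areas. If $L(\Gamma_0)>\mu A(\Gamma_0)$ the inequality is strict. Otherwise Proposition \ref{budget} provides a net $\Gamma$ with
\[ L(\Gamma_0)-pn\ge L(\Gamma)-pA(\Gamma)+(1-p/\mu)d.\]
There are three cases.

If $B>0$, then \eqref{main} and Lemma \ref{zones} give $2L(\Gamma)-2pA(\Gamma)\ge(\gamma-2\sigma^2-C\kappa)B>0$.

If no face is bounded, all faces have genus zero and $L(\Gamma)\ge cu\ge pA(\Gamma)$. Equality throughout requires $d=0$, $c=h$, $u=n$ and geodesic boundaries of length $c$.

If all faces are good, we use Lemma \ref{perfect} and set $v=G(c,0)\in\Lambda$. The number $|v|/c$ lies between the eigenvalues of $G$, so $\tr G\ge|v|/c+(c/|v|)\det G$. Thus
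\[ L(\Gamma)\ge\frac h2\Big(|T|\frac{|v|}c+n'\frac c{|v|}\Big)\ge pA(\Gamma).\]
Equality throughout requires $d=0$ and $|T|=n'=A(\Gamma)=n$. The faces then have area $1$ and are translates of one hexagon.

Finally, bands attain the bound for $c\le h$. For $c>h$ take a minimizing $v=(|v|,0)$ in \eqref{p2} and $S=\operatorname{diag}(c/|v|,|v|/c)$. The tiling $\mathcal H_S$ has unit cells, length $p(c)$ per cell and the period $(c,0)$. Any second period of large height gives the required torus. \hfill$\square$

\begin{cor}
Let $c$ be as in Theorem \ref{flat}. The interior boundaries of a partition of a finite flat cylinder of circumference $c$ into $n$ unit areas have length at least $np(c)-c$. If $n\le\sqrt3\,b/a$, the only shortest division of an $a\times b$ rectangle into $n$ equal areas is given by $n-1$ parallel cuts of length $a$.
\end{cor}

\emph{Proof:} Glue many copies of the cylinder end to end into a torus, keeping the circles between the copies as boundaries, and apply Theorem \ref{flat}. The double of the rectangle along its sides of length $b$ is a cylinder of circumference $2a$, divided into $n$ cells of area $2ab/n$. After normalization $c^2=2an/b\le2\sqrt3$, so $p(c)=c$. A tiling by translates of a hexagon with angles $2\pi/3$ has no closed geodesic in its boundary, so equality holds only for bands. \hfill$\square$

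\begin{thm}
For every flat torus there are infinitely many $n$ such that all the shortest partitions into $n$ equal areas consist of translates of one hexagon.
\end{thm}

\emph{Proof:} Let the torus be similar to $\mathbb C/(\mathbb Z+\nu\mathbb Z)$. By the pigeonhole principle there are $a,b\in\Lambda$ with $|a|\to\infty$ and $|a\nu-b|\to0$. Let $n$ be the index of $\mathbb Za+\mathbb Zb$ in $\Lambda$; it is comparable to $|a|^2$. The linear map which fixes $a$ and sends $b$ to $a\nu$ is $\mathrm{Id}+o(1/|a|)$. Up to a similarity it is a symmetric matrix $S$ with $\det S=1$ and $\tr S=2+o(1/n)$. So $\mathcal H_S$ gives a partition of length $hn+o(1)$ of our torus, scaled to area $n$.

Apply Proposition \ref{budget} to a minimizer, with $c_*=2>h$. For large $n$ we get $B=u=0$ and $d=o(1)$. The number $n'$ of faces of $\Gamma$ is then at least $A(\Gamma)>n-1$. Lemma \ref{perfect} gives $L(\Gamma)\ge\frac h2n\tr G\ge h\sqrt{nn'}$, so $n'=n$ and $G$ is close to the identity. Now $\mathcal H_{G^{-1}}$ is an admissible partition of length $\frac h2n\tr G$. By minimality $d=0$ and equality holds in Lemma \ref{perfect}. \hfill$\square$

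\section{The critical ratio for tori of revolution}

Consider the torus obtained by rotating a circle of radius $r$ whose centre is at distance $R>r$ from the axis. A \emph{band partition} is given by $n$ equally spaced meridians and has length $2\pi rn$.

\begin{thm}\label{curved}
\textup{(i)} If $n\ge3$ and $R/r\ge n/(2\sqrt3)+2$, the band partitions are the only shortest partitions into $n$ equal areas.

\textup{(ii)} For every sufficiently large $n$ there is a number $\rho_n$, with
\[ \Big|\rho_n-\frac n{2\sqrt3}\Big|\le\frac Cn,\]
such that the band partitions are shortest if and only if $R/r\ge\rho_n$. They are the only shortest partitions if $R/r>\rho_n$.
\end{thm}

\emph{Proof:} Scale the torus to area $n$ and put $c=2\pi r$, $H=2\pi R=n/c$ and $\varepsilon=r/R=c^2/n$. The metric is
\[ ds^2+w^2dY^2,\qquad w=1+\varepsilon\cos(2\pi s/c),\qquad s\bmod c,\quad Y\bmod H.\]

(i) This metric dominates the flat metric $ds^2+(1-\varepsilon)^2dY^2$. As $R>2r$, the shortest closed geodesics of the flat metric are the meridians. Each cell has flat area at least $(1-\varepsilon)/(1+\varepsilon)>1-2\varepsilon$, and the hypothesis says that $c^2/h^2\le1-2\varepsilon$. After a dilation by $h/c$, the systole is $h$ and the areas exceed $1$. Theorem \ref{flat} gives the result.

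(ii) The coordinate $X=\int_0^sw$ is defined modulo $c$. The metric becomes $w^{-2}dX^2+w^2dY^2$ and the area element is $dX\,dY$. We write $\tilde L,\tilde P$ for lengths in this metric, and $L,P$ for lengths in the flat metric $dX^2+dY^2$. If $\phi$ is the flat angle between a curve and the $X$ axis, then
\begin{equation}\label{expand}
\tilde L=L-\varepsilon\int\cos(2\pi X/c)\cos2\phi+O(\varepsilon^2L),
\end{equation}
the integral being taken with respect to flat length.

\emph{Step 1: bands are not optimal for $c>h+C_1/n^2$.} If $c\ge4$, cut the torus along two parallels into annuli of areas $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and divide these by arcs of meridians. The length is at most $4H+(n+1)c/2<nc$.

Let $h\le c\le4$. Consider the tiling by hexagons with angles $2\pi/3$, with two sides parallel to the $X$ axis, and with periods $(c,0)$ and $(c/2,1/c)$. Its length per cell is $c/2+\sqrt3/c$. For even $n$ it fits the flat torus. For odd $n$ it fits after the shear $X\mapsto X+\varepsilon Y/2$, which changes its length by a factor $1+O(\varepsilon^2)$ because of mirror symmetry. The integral in \eqref{expand} has mean zero over the translations in $X$. So some translate has $\tilde L\le n(c/2+\sqrt3/c+C\varepsilon^2)$. This is less than $nc$ when $c>h+C_1/n^2$, for a suitable $C_1$.

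\emph{Step 2: the effect of curvature.} For large $n$, part (i) covers $c<1.8$. Assume from now on that $1.8\le c\le h+C_1/n^2$, and let $\Gamma_0$ be the boundary of a minimizer. Since $\tilde L(\Gamma_0)\le nc$, Proposition \ref{budget} applies in the flat metric, with $c_*=c$. We estimate $\tilde P-P$ for the faces of the resulting net $\Gamma$. The bad faces contribute $O(\varepsilon B)$.

For an unbounded face we claim that $\tilde P(U)-P(U)\ge-C\varepsilon t(U)$. This is clear if $t(U)\ge1$. Otherwise $U$ has genus zero, and two of its boundary walks are homotopic to meridians. Orient these so that $\oint dX=c$. Then $\int_{\partial U}(1-\cos\phi)=t(U)$. On every closed walk $\oint(w^{-1}-1)\,dX=\oint d(s-X)=0$. Therefore
\begin{align*}
\tilde P(U)-P(U)&\ge\int_{\partial U}\big(w^{-1}\cos^2\phi+w\sin^2\phi-1\big)\\
&=\int_{\partial U}\big((w^{-1}-1)(1-\cos\phi)+(w-w^{-1})\sin^2\phi\big)\ge-C\varepsilon t(U).
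\end{align*}

For a good face let $K(F)=\int_{\partial F}\cos(2\pi X/c)\cos2\phi$. On each edge, the unit tangent differs from the direction of the chord by $\sqrt{2D(e)}$ in $L^2$. So $K(F)$ is within $C\sqrt{\Delta(F)}$ of its value for the regular hexagon of Lemma \ref{stable}.

Call $F$ \emph{interior} if all faces within distance $10$ of it are good, and let $\varrho(F)$ be the sum of $\sqrt\Delta$ over these faces. All but $CB$ good faces are interior. In the plane, the faces within distance $5$ of a lifted interior face $F$ are within $C\varrho(F)$ of the tiles of one regular honeycomb. They include $F+(c,0)$. So $(c,0)$ is within $C\varrho(F)$ of a lattice vector, whose length can only be $h$. Consequently $F$ has a neighbour $F^+$ which is within $C\varrho(F)$ of $F+(c/2,1/h)$. The cosine changes sign under this translation, so $|K(F)+K(F^+)|\le C\varrho(F)$. The map $F\mapsto F^+$ is injective, and we conclude that
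\[ \Big|\sum_{F\text{ good}}K(F)\Big|\le C\Big(B+\sum_{F\text{ good}}\sqrt{\Delta(F)}\Big).\]

We insert these estimates in \eqref{main} and use $C\varepsilon\sqrt\Delta\le\Delta/2+C^2\varepsilon^2/2$. For large $n$ this gives
\[ \tilde L(\Gamma)\ge(h-C_2/n^2)A_b+cu+\tfrac14\sum_{F\text{ good}}\Delta(F)+\tfrac\gamma4B.\]
The deleted edges have curved length at least $(1-\varepsilon)d$. By \eqref{deleted}, and since $c/\mu$ stays away from $1$, we get
\begin{equation}\label{final}
0\ge\tilde L(\Gamma_0)-nc\ge(h-C_2/n^2-c)A_b+\frac1C\Big(d+B+\sum_{F\text{ good}}\Delta(F)\Big).
\end{equation}

\emph{Step 3: bands or hexagons.} If $A_b=0$, then $d=0$. The minimizer has at least $n$ faces, each with two non-contractible boundary walks. Such a walk has curved length at least $c$, with equality only for a meridian. So $\Gamma_0$ is a band partition. By \eqref{final}, this is always the case when $c<h-C_2/n^2$.

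If $A_b>0$, then \eqref{final} and $A_b\le n$ give $d+B+\sum\Delta\le C/n$. Thus $B=0$. Apart from edges of total length $O(1/n)$, the minimizer consists of almost regular hexagons. On the boundary of a regular hexagon $\sin^2\phi$ has mean $1/2$. Hence, for a minimizer which is not a band partition, the squared sine of the angle with the meridians has mean at least $1/4$, in either metric.

\emph{Step 4: there is a single transition.} Fix $n$ and divide all lengths by $c$. In the coordinates $\hat X=X/c$ and $\hat Y=Y/H$ the metric is $w^{-2}d\hat X^2+\varepsilon^{-2}w^2d\hat Y^2$, with $|\partial_\varepsilon w|\le C$ for small $\varepsilon$. The admissible partitions do not depend on $\varepsilon$. The least length $f(\varepsilon)$ is continuous, and bands are optimal exactly when $f(\varepsilon)=n$.

The logarithmic derivative of the length element with respect to $\varepsilon$ is $-\varepsilon^{-1}\sin^2\tilde\phi+O(1)$, where $\tilde\phi$ is the angle with the meridians. By Step 3, the length of a minimizer which is not a band partition has negative derivative.

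Let $\varepsilon_n$ be the largest $\varepsilon$ with $f(\varepsilon)=n$. By Steps 1 and 3 it corresponds to $c=h+O(n^{-2})$. Suppose that for some $\varepsilon'<\varepsilon_n$ there is a minimizer which is not a band partition. Then the minimum of $f$ on $[\varepsilon',\varepsilon_n]$ is less than $n$, so it is attained before $\varepsilon_n$. At that point the minimizers are not band partitions, and $f$ decreases further, a contradiction. The theorem follows with $\rho_n=1/\varepsilon_n=n/c^2$. \hfill$\square$

\section{Conclusions}

Formula \eqref{p} gives the least length per cell on all narrow and all sufficiently wide flat cylinders. The change from bands to hexagons takes place at circumference $12^{1/4}$. On a thin torus of revolution the curvature moves the corresponding ratio $R/r$ by only $O(1/n)$. The proof also shows that the change is abrupt, since near the critical ratio a minimizer cannot combine bands and hexagons.

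Two questions remain open. First, $\kappa_0$ comes from a compactness argument, and we have not proved that $p(c)$ is optimal on the bounded set of circumferences $c>12^{1/4}$ where \eqref{near} fails. Second, the torus with $R=1$, $r=0.6$ computed in \cite{BO} is too thick for Theorem \ref{curved}, so our results do not prove that three and four bands are optimal on it.

\end{document}
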